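# ON NORMAL APPROXIMATION OF SUMS INDEXED BY A LATTICE

Claude

*Autonomous unpublished manuscript*

Let $\mathcal L$ be a lattice of subsets of a finite set $\Omega$, containing $\emptyset$ and $\Omega$. Let $X_i$, $i\in\Omega$, be independent and identically distributed with mean zero, variance one and a finite exponential moment. We couple the $X_i$ with independent standard normal variables so that the sums over all members of $\mathcal L$ agree to within a constant multiple of $\log|\mathcal L|$, apart from an exponential tail. The constant does not depend on the lattice. If $\mathcal L$ separates points and the $X_i$ are not normal, no coupling has an expected error of smaller order.

For a chain this is the theorem of Komlós, Major and Tusnády. We give applications to upper layers and to bounded monotonic regression with an arbitrary design.

*Key words and phrases.* Strong approximation, lattice of sets, upper layers, maximal partial sums, monotonic regression.

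## 1. Summary.

Let $\Omega$ have $n\ge1$ elements. Let $\mathcal L$ be a family of subsets of $\Omega$ which contains $\emptyset$ and $\Omega$ and is closed under unions and intersections. For a vector $x$ indexed by $\Omega$ write $x(A)=\sum_{i\in A}x_i$. Let $X_i$, $i\in\Omega$, be independent with a common distribution $F$ satisfying, for some $a>0$,

$$EX_i=0,\qquad EX_i^2=1,\qquad Ee^{a|X_i|}\le2. \tag{1}$$

Let $g_i$, $i\in\Omega$, be independent standard normal variables. A *coupling* is a joint construction of the vectors $X$ and $g$. Put

$$\Delta=\max_{L\in\mathcal L}|X(L)-g(L)|,\qquad H=\log|\mathcal L|. \tag{2}$$

Hanson, Pledger and Wright [12] proved consistency of monotonic regression in the plane by bounding $\max_LX(L)$ over upper layers. They asked what can be said about the tail probabilities of this maximum for a general lattice. We determine how accurately the whole process $X(L)$ can be replaced by a Gaussian one. If $\mathcal L$ separates points and $F$ is not normal, then

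$$c\log|\mathcal L|\ \le\ \inf_{\text{couplings}}E\Delta\ \le\ C\log|\mathcal L|, \tag{3}$$

with positive constants depending only on $F$. The upper bound needs neither of these two restrictions.

Section 2 contains two combinatorial lemmas. Sections 3 and 4 treat the upper and lower bounds, each with an example and the statements ahead of the proofs. Section 5 discusses the hypotheses.

For the chain of initial segments of $\{1,\dots,n\}$, the upper bound in (3) is due to Komlós, Major and Tusnády [15], and the lower bound goes back to Bártfai [2]. Applying [15] separately to the chains of a partition gives a bound for every lattice. For the upper layers of $\{1,\dots,k\}^N$, $N\ge2$, that bound has order $k^{N-1}\log k$, whereas (3) gives the exact order $k^{N-1}$.

Wright [20] and Smythe [19] continued the work of [12] with laws of large numbers for the maximum. Massart [16] and Rio [17] obtained strong approximations for classes of Euclidean sets under Vapnik–Červonenkis or entropy conditions. Upper layers are much larger classes, and already in the plane they index an unbounded Gaussian process [9]. Koltchinskii [14] and Grama and Nussbaum [11] extended the construction of [15] to functions by Haar expansions. For recent work on rectangular sums of dependent fields see [4]. We know of no earlier determination of the optimal error for a general lattice.

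We too use a Haar expansion. The main new step is to show that every lattice has a balanced Haar system in which the absolute coefficients of each member sum to $O(\log|\mathcal L|)$.

## 2. Preliminaries.

Write $i\preceq j$ if every member of $\mathcal L$ containing $i$ contains $j$. Then $\mathcal L$ is exactly the family of upper sets of this preorder. The preorder is a partial order precisely when $\mathcal L$ separates points.

Let $w$ be the largest size of an antichain. Distinct subsets of an antichain generate distinct upper sets, so

$$w\log 2\le H. \tag{4}$$

By Dilworth's theorem [8], we may fix a partition of $\Omega$ into chains $\Gamma_1,\dots,\Gamma_w$.

The *components* of $Q\subset\Omega$ are those of the graph joining comparable points of $Q$. Let $\chi(Q)$ be their number, and let $\ell(Q)$ be the number of upper sets of $Q$.

For a probability measure $\mu$ on $\mathcal L$ define

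$$q(i)=\mu\{L:i\in L\},\qquad d(i,j)=\mu\{L:1_L(i)\ne1_L(j)\}.$$

The function $q$ is non-decreasing and $d$ is a pseudometric. Also $|q(i)-q(j)|\le d(i,j)$, with equality for comparable points. Let $N(r)$ be the least number of sets of diameter at most $r$ which cover $\Omega$.

A *cell* is an interval $[j8^{-k},(j+1)8^{-k})\subset[0,1]$, $k\ge0$, with the point 1 added to the last interval of each length. Each cell has eight children. Write $|I|$ for the length of a cell and $\Omega_I=\{i:q(i)\in I\}$. For $Q\subset\Omega_J$ put

$$\eta(Q,J)=\sum_{I\subseteq J}\frac{|I|}{|J|}\chi(Q\cap\Omega_I),\qquad \eta=\eta(\Omega,[0,1]). \tag{5}$$

**LEMMA 1.** *We have $\eta(Q,J)\le2\log\ell(Q)$. In particular $\eta\le2H$.*

PROOF. We truncate the sum in (5) after finitely many generations and use induction on their number. Both sides are additive over components, so assume that $Q$ is nonempty and connected.

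Put $s=\sum_I[\ell(Q\cap\Omega_I)-1]\ge1$, summing over the children of $J$. To a nonempty upper set of $Q\cap\Omega_I$ adjoin all points of $Q$ in higher children. This produces $s$ distinct nonempty upper sets of $Q$, so $\ell(Q)\ge1+s$. By induction and concavity the truncated sum is at most

$$1+\frac18\sum_I2\log\ell(Q\cap\Omega_I)\le1+2\log(1+s/8)\le2\log(1+s).$$

The last step uses $(1+s)/(1+s/8)\ge16/9>e^{1/2}$. ∎

**LEMMA 2.** *For every $\mu$,*

$$\int_0^1N(r)\,dr\le56(\eta+w)\le200H. \tag{6}$$

PROOF. Let $p(I)$ be the number of chains $\Gamma_j$ meeting $\Omega_I$. Let $\nu(I)\le p(I)$ be the least number of parts in a partition of $\Omega_I$ into sets of diameter at most $4|I|$. We claim that, if $I$ is a child of $J$,

$$\nu(J)\le\tfrac12\nu(I)+\chi(\Omega_I)+p(J)-p(I). \tag{7}$$

Join two parts of an optimal partition of $\Omega_I$ when they contain comparable points. This graph has at most $\chi(\Omega_I)$ isolated vertices. A minimal edge cover divides its other vertices into stars with at least two vertices each. Merge the parts within each star. We obtain at most $\nu(I)/2+\chi(\Omega_I)$ sets, of diameter at most $3\cdot4|I|+2|I|=14|I|$.

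A point of $\Omega_J$ whose chain meets $\Omega_I$ is within $|J|$ of one of these sets. Adding all such points leaves the diameters at most $14|I|+2|J|\le4|J|$. Each remaining chain supplies one further part. This proves (7).

Let $\nu_k=\sum_{|I|=8^{-k}}|I|\nu(I)$, and define $\chi_k$ and $p_k$ likewise. All three are at most $n8^{-k}$. Averaging (7) gives

$$\nu_k\le\tfrac12\nu_{k+1}+\chi_{k+1}+p_k-p_{k+1}.$$

Hence $\sum\nu_k\le2(\eta+w)$. Since $N(4\cdot8^{-k})\le8^k\nu_k$, the integral is at most $28\sum\nu_k$. Now use Lemma 1 and (4). ∎

## 3. The upper bound.

In this section $c$ and $C$ are positive constants which may change from line to line. They are absolute in Lemmas 3 and 4, and otherwise depend only on $a$ unless stated.

The motivating example is a design $t_1,\dots,t_n$ in $R^N$, with repetitions allowed. Take $\Omega=\{1,\dots,n\}$ and let $i\preceq j$ mean $t_i\le t_j$ coordinatewise. The members of $\mathcal L$ are then the traces of upper layers on the design.

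**THEOREM 1.** *Assume (1). For every lattice $\mathcal L$ there is a coupling with $Ee^{\Delta/C}\le|\mathcal L|$. Consequently*

$$P\{\Delta\ge C(\log|\mathcal L|+y)\}\le e^{-y},\qquad y\ge0. \tag{8}$$

For the probabilities considered in [12] this gives, for all real $x$ and all $y\ge0$,

$$P\{\max_LX(L)\ge x\}\le P\{\max_Lg(L)\ge x-C(H+y)\}+e^{-y},$$

and the same inequality with $X$ and $g$ interchanged.

**THEOREM 2.** *Assume (1), and fix a design in $R^N$, a number $\sigma>0$ and an interval of length $R$. Consider least squares fitting by coordinatewise non-decreasing functions with values in that interval. Let $\hat m$ be the fit to $m(t_i)+\sigma X_i$ and $\tilde m$ the fit to $m(t_i)+\sigma g_i$. In the coupling of Theorem 1, with probability at least $1-e^{-y}$,*

$$\sum_{i=1}^n[\hat m(t_i)-\tilde m(t_i)]^2\le C\sigma R(\log|\mathcal L|+y)$$

*simultaneously for all functions $m$.*

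The next result is an invariance principle for a class on which the functional central limit theorem fails.

**COROLLARY.** *Assume (1). Let $\mathcal L$ be the upper layers of $\{1,\dots,k\}^2$ and put $G_k=E\max_Lg(L)$. Then $\max_LX(L)=G_k+O_P(k)$, and $\max_LX(L)/G_k\to1$ in probability.*

PROOF OF THEOREM 1. We need four lemmas. The first two construct the Haar system. They are in the spirit of the low-crossing trees of Chazelle and Welzl [7]. The greedy choice of centers in Lemma 3 is a standard device in clustering (compare [1]).

Put $K=400$, and let $t^*$ be the least integer $t\ge0$ with $16K^{t+1}>n$.

**LEMMA 3.** *There are symmetric stochastic matrices $\kappa_t$ on $\Omega$, $0\le t<t^*$, with entries at most $1/(16K^{t+1})$, such that for every $L\in\mathcal L$*

$$\sum_tK^{-t}\mathcal E_t(L)\le CH,\qquad\text{where }\ \mathcal E_t(L)=\sum_{i,j}\kappa_t(i,j)|1_L(i)-1_L(j)|.$$

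PROOF. The admissible sequences of matrices form a compact convex set. By the minimax theorem it suffices to obtain the bound on average under an arbitrary given $\mu$.

Let $b(i,r)$ be the number of points within distance $r$ of $i$. Let $r_t(i)$ be the least $r$ with $b(i,r)\ge16K^{t+1}$. Inspect the points in increasing order of $r_t$, and make $z$ a center if its distance from every earlier center exceeds $2r_t(z)$. Group all points according to a nearest center.

Each $i$ is within $2r_t(i)$ of its center. The group of a center $z$ contains its closed ball of radius $r_t(z)$. Let $\kappa_t(i,\cdot)$ be uniform on the group containing $i$. This matrix is admissible, and $\int\mathcal E_t\,d\mu\le4\sum_ir_t(i)$. Finally,

$$\sum_{i,t}K^{-t}r_t(i)=\sum_i\int_0^1\sum_tK^{-t}1\{b(i,r)<16K^{t+1}\}\,dr\le32K\int_0^1\sum_i\frac{dr}{b(i,r)}.$$

Since $\sum_i1/b(i,r)\le N(r)$, Lemma 2 completes the proof. ∎

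A *tree* on $\Omega$ is formed by splitting $\Omega$ in two and continuing until only singletons remain. A set $B$ which is split is a *node*, with parts $B'$ and $B''$. The tree is *balanced* if both parts always have at least $|B|/6400$ points. Write $\bar x_B=x(B)/|B|$. For $f=1_L$ put

$$\gamma_B=\bar f_{B'}-\bar f_{B''},\qquad V(L)=\sum_B|\gamma_B|.$$

**LEMMA 4.** *There is a balanced tree with $V(L)\le CH$ for every $L\in\mathcal L$.*

PROOF. We construct random, successively coarser partitions $\mathcal P_0,\dots,\mathcal P_{t^*}$. Each block $A$ of $\mathcal P_t$ has size in $[K^t,3K^t)$ and has an *anchor* $h(A)\in\Omega$, which need not lie in $A$. Initially the blocks are singletons, each its own anchor. For $f=1_L$ define

$$D_t=\sum_{A\in\mathcal P_t}\sum_{i\in A}|f(i)-f(h(A))|.$$

Given $\mathcal P_t$, put $M=K^{t+1}$ and $W(A,B)=\sum_{i\in A,j\in B}\kappa_t(i,j)$. Thus $W$ is symmetric, its row sums are $|A|$, and $W(A,B)\le|A||B|/(16M)$. All blocks start out *free*, and a block becomes *settled* when it receives a new anchor. Repeat the following until all are settled.

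(a) If some free $A$ has $\sum_{B\text{ settled}}W(A,B)\ge\frac34|A|$, choose a settled $B$ with probability proportional to $W(A,B)$. Give $A$ the new anchor of $B$.

(b) Otherwise choose a free block $Z$ with probability $|Z|/n_0$, where $n_0$ is the total size of the free blocks. Select each free $B$ with probability

$$p_B=\frac{16MW(Z,B)}{|Z||B|}\le1,$$

and give the selected blocks the new anchor $h(Z)$. To make the selection, lay intervals of lengths $p_B$ end to end and take those hit by a uniform random translate of the integers.

In (b) we have $4M<\sum p_B|B|\le16M$, so $4K/3\le\sum p_B\le16K$. The number selected is within one of $\sum p_B$. Their total size is therefore between $M$ and $50M$.

At the end, every anchor in use has received blocks of total size at least $M$. Group these greedily into unions of size in $[M,3M)$, each retaining that anchor. This defines $\mathcal P_{t+1}$. The construction does not depend on $L$.

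Now fix $L$. Let $x_A$ and $y_A$ be the values of $f$ at the old and new anchors of $A$. During the construction consider

$$\Lambda=\sum_{B\text{ settled}}|B||x_B-y_B|,\qquad \Phi=\sum_{A,B\text{ free}}W(A,B)|x_A-x_B|,$$

$$\Psi=\sum_{A\text{ free},\,B\text{ settled}}W(A,B)|x_A-y_B|,\qquad \Pi=\Lambda+8\Psi+80\Phi.$$

In one step let $\lambda$ be the increase of $\Lambda$ and $\varphi$ the decrease of $\Phi$. Expectations in the next three paragraphs are conditional on the earlier steps.

In step (a) let $\psi$ be the contribution of $A$ to $\Psi$. Then $E\lambda\le4\psi/3$. By the triangle inequality $\Psi$ increases by at most $\varphi+\lambda/4-\psi$. So $\Pi$ increases by at most $3\lambda-8\psi$.

In step (b), $E\lambda=16M\Phi/n_0$. Each free block is selected with probability at least $4M/n_0$, so $E\varphi\ge E\lambda/4$. Here $\Psi$ increases by at most $\varphi+\lambda$. So $\Pi$ increases by at most $9\lambda-72\varphi$.

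In both cases the increase is at most $\alpha-\beta$, where $0\le\alpha,\beta\le CM$ and $E\alpha\le E\beta/2$. Use $e^u\le1+u+u^2$ for $|u|\le1$. It follows that $\exp(\theta\Pi/M)$ is a supermartingale for a small absolute $\theta>0$.

Initially $\Pi=80\Phi\le80(\mathcal E_t+2D_t)$, and at the end $D_{t+1}\le D_t+\Pi$. Since $161/K\le1/2$,

$$E\bigl[\exp(\theta K^{-t-1}D_{t+1})\mid\text{the construction up to level }t\bigr]\le\exp\bigl\{\tfrac\theta2K^{-t}(D_t+\mathcal E_t)\bigr\}.$$

Iterating from $t^*$ downwards, and using $D_0=0$ and Lemma 3, we get

$$E\exp\Bigl\{\frac\theta2\sum_tK^{-t}D_t\Bigr\}\le e^{CH}.$$

Sum this over the $e^H$ members of $\mathcal L$. Some outcome then has $\sum_tK^{-t}D_t\le CH$ for every $L$. Fix that outcome.

The set $\Omega$ is a union of fewer than $16K$ blocks of $\mathcal P_{t^*}$. Each block of $\mathcal P_{t+1}$ is a union of fewer than $3K$ blocks of $\mathcal P_t$. Splitting these off one at a time gives a balanced tree. Each such split within $A\in\mathcal P_{t+1}$ has

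$$|\gamma_B|\le K^{-t}\sum_{i\in A}|f(i)-f(h(A))|.$$

Hence $V(L)\le16K+3K^2\sum_tK^{-t}D_t\le CH$. ∎

We now couple along the tree. Conditioning on the observed values and exploiting their random arrangement is an idea found in [15] and [6]. The next lemma handles one split by the smoothing method of Bonis [3] and Fang and Koike [10].

**LEMMA 5.** *Let $x_1,\dots,x_m$ have mean $\bar x$ and satisfy $\sum x_i^8\le A'm$. Let $S$ be a uniform random $k$-subset of the indices, where $k,m-k\ge m/6400$. Put*

$$T=\sum_{i\in S}(x_i-\bar x),\qquad v=\frac{k(m-k)}m,\qquad s^2=\frac1m\sum(x_i-\bar x)^2.$$

*The quantile coupling of $T$ with $G\sim N(0,v)$ satisfies*

$$Ee^{\lambda(T-G)}\le\exp\{C\lambda^2[1+m(s^2-1)^2]\},\qquad|\lambda|\le c,$$

*with constants depending only on $A'$.*

PROOF. Since $T-G$ is centered, expansion of the exponential reduces the assertion to

$$\|T-G\|_p\le C\bigl(p+\sqrt{pm}\,|s^2-1|\bigr),\qquad p\ge2. \tag{9}$$

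For $p\ge m$ this follows from $|T|\le Cm$. Assume $p<m$ and, without loss, $\bar x=0$.

Exchange a uniform member of $S$ with a uniform nonmember, and let $\delta$ be the change in $T$. The pair $(T,T+\delta)$ is exchangeable, and $E[\delta\mid S]=-T/v$. Moreover

$$\|E[\delta^2\mid S]-2s^2\|_p+\|E[\delta^3\mid S]\|_p\le C\sqrt{p/m},\qquad E[\delta^4\mid S]\le C. \tag{10}$$

Indeed, these conditional moments are polynomials in the averages of powers of $x$ over $S$ and its complement, and those averages are bounded. At the population averages the second and third conditional moments equal $2s^2$ and $0$. The sampling indicators are negatively associated [13]. Hoeffding's lemma, applied to positive and negative parts, therefore gives $\|y(S)-Ey(S)\|_p\le C(p\sum y_i^2)^{1/2}$ for every vector $y$. This proves (10).

Let $Z$ be an independent standard normal variable. For $r\ge\sqrt p$ put

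$$Y_r=(T+rZ)\sqrt{\frac v{v+r^2}},\qquad \delta^*=\delta\,1\{|\delta|\le r/\sqrt p\},\qquad u=\frac\delta{2r}.$$

Exchangeability gives $E[\delta^*h(T+\delta/2+rZ)]=0$ for bounded $h$. Translating $Z$ turns this into

$$E[\delta^*e^{uZ-u^2/2}\mid Y_r]=0.$$

On $\{\delta^*\ne0\}$ the exponential differs from $1+uZ+u^2(Z^2-1)/2$ by at most $C|u|^3(1+|Z|^3)e^{|Z|/\sqrt p}$. On $\{|\delta|>r/\sqrt p\}$ we have $|\delta|^j\le\delta^4(\sqrt p/r)^{4-j}$ for $j=1,2,3$. By the fourth moment bound in (10), $E[\delta^*e^{uZ-u^2/2}\mid S,Z]$ therefore differs in $L_p$ by at most $Cp^{3/2}r^{-3}$ from

$$-\frac Tv+\frac Z{2r}E[\delta^2\mid S]+\frac{Z^2-1}{8r^2}E[\delta^3\mid S].$$

Using (10) again, we obtain

$$\Bigl\|E\Bigl[\frac Zr-\frac Tv\Bigm|Y_r\Bigr]\Bigr\|_p\le C\frac{\sqrt p}r\Bigl(|s^2-1|+\sqrt{p/m}\Bigr)+C\frac{p^{3/2}}{r^3}. \tag{11}$$

The variable $Y_r$ has a smooth positive density. Differentiating its distribution function shows that a quantile located at $y$ moves with velocity $E[\partial_rY_r\mid Y_r=y]$. Here

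$$\partial_rY_r=r\Bigl(\frac v{v+r^2}\Bigr)^{3/2}\Bigl(\frac Zr-\frac Tv\Bigr).$$

Integrate over $r\ge\sqrt p$, using (11) and $\int_0^\infty(v/(v+r^2))^{3/2}dr=\sqrt v$. The $L_p$ distance between the quantile functions of $Y_{\sqrt p}$ and $Y_\infty=\sqrt vZ$ is at most the right side of (9). Finally $\|Y_{\sqrt p}-T\|_p\le Cp$, and quantile coupling minimizes $L_p$ distance. ∎

**LEMMA 6.** *For every balanced tree there is a coupling such that, for every $L\subset\Omega$,*

$$E\exp\{c|X(L)-g(L)|\}\le\exp\{C(1+V(L))\}.$$

PROOF. Repeatedly join the tree to a disjoint copy of itself under a new root, until it has at least $n^2$ points. The new points carry new independent variables and lie outside $L$. This increases $V(L)$ by at most 2. We keep the name $\Omega$ for the enlarged set, so that now $\bar f_\Omega\le|\Omega|^{-1/2}$. Write $V=V(L)$.

*Construction.* Put $A=10/a$. Going down the tree, we *freeze* certain points, which then stay frozen. At a node $B$ of size $m$, let $z_1\ge z_2\ge\cdots$ be the values $|X_i|$ at its unfrozen points. Let $j$ be the largest index with $z_j>A\log(em/j)$, and freeze the points giving $z_1,\dots,z_j$. If there is no such index, freeze none. Maximality of $j$ excludes a tie at the cutoff.

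Let $J_B$ be the set newly frozen at $B$. Let $X^B$ be $X$ restricted to $B$, with all values frozen so far replaced by zero. Then

$$\sum_{i\in B}(X_i^B)^8\le C|B|. \tag{12}$$

Put $T_B(x)=x(B')-|B'|\bar x_B$ and $v_B=|B'||B''|/|B|$. The Haar expansion is

$$x(L)=\bar f_\Omega\,x(\Omega)+\sum_B\gamma_BT_B(x). \tag{13}$$

Reveal the unordered values of $X$ in $\Omega$. Then visit the nodes, parents before children, revealing at each the unordered values in its two parts. On arrival at $B$ the unordered values of $X^B$ are known, and by exchangeability those in $B'$ form a uniform sample.

Use Lemma 5 conditionally, with auxiliary randomization, to couple $T_B(X^B)$ with $G_B\sim N(0,v_B)$. The $G_B$ are independent, because their conditional laws do not depend on the past. Choose $g(\Omega)\sim N(0,|\Omega|)$ independently, and define $g$ by $T_B(g)=G_B$. By orthogonality of the Haar system, $g$ is standard normal.

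Call a node *cut* if $f$ is not constant on it. A point $i\in J_B$ contributes $X_i(f(i)-\bar f_B)$ to the sum in (13) over $B$ and its descendants. Consequently

$$|X(L)-g(L)|\le\bar f_\Omega|X(\Omega)-g(\Omega)|+|U|+R^*, \tag{14}$$

where

$$U=\sum_B\gamma_B[T_B(X^B)-G_B],\qquad R^*=\sum_{B\text{ cut}}\sum_{i\in J_B}|X_i|.$$

By (1), the first term in (14) has a bounded exponential moment.

*The frozen values.* Also by (1),

$$E\bigl[e^{a|X_i|/2};\ |X_i|>A\log(em/j)\bigr]\le(em/j)^{-4}.$$

Sum over all possible families of disjoint sets $J_B$, and use independence together with

$$\sum_{j=1}^m\binom mj(em/j)^{-4j}\le\sum_{j=1}^m(j/m)^3e^{-3j}\le Cm^{-3}.$$

This yields

$$Ee^{aR^*/2}\le\prod_{B\text{ cut}}(1+C|B|^{-3})\le e^{CV}. \tag{15}$$

For the last inequality, every cut node contains a minimal cut node. The minimal ones have $|\gamma_B|=1$, and the ancestors of each have distinct sizes.

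*The variances.* Let $s_B^2$ be the empirical variance of $X^B$. Put $\omega_B=\gamma_B^2|B|$ and $\Theta=\sum_B\omega_B(s_B^2-1)^2$. We claim that

$$Ee^{c\Theta}\le e^V. \tag{16}$$

Orthogonality gives $\sum_{B\subseteq B_0}\gamma_B^2v_B\le|B_0|$ for every node $B_0$. By balance, $\sum_{B\subseteq B_0}\omega_B\le C|B_0|$. Apply this to the maximal nodes on which $|\bar y_B|$ exceeds a given level, integrate over levels, and use Doob's inequality. The result is the Carleson embedding inequality

$$\sum_B\omega_B|\bar y_B|^p\le C\sum_i|y_i|^p,\qquad p=3/2,\ 2. \tag{17}$$

We use the variational formula $\log Ee^W=\sup_Q(E_QW-\mathcal K)$, where $\mathcal K$ is the relative entropy of $Q$ with respect to the law of $X$. For (16) it suffices to prove $E_Q\Theta\le C(V+\mathcal K)$.

Order $\Omega$ arbitrarily. Let $\rho_i$ be the conditional density of $X_i$ under $Q$, relative to $F$, given the preceding coordinates. Put $\psi(\rho)=\rho\log\rho-\rho+1$ and $k_i=\int\psi(\rho_i)\,dF$, so that $\sum E_Qk_i=\mathcal K$.

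Let $b(x)=e^{2+a|x|/2}$. Call $i$ *exceptional* if $\rho_i(X_i)>b(X_i)$, and *ordinary* otherwise. Since $\psi(\rho)\ge\rho$ for $\rho\ge e^2$, the expected number of exceptional points is at most $\mathcal K$.

For $l=1,2,8$ define

$$y_i^{(l)}=X_i^l\,1\{i\text{ ordinary}\}-\int x^l\,dF.$$

Its conditional second moment under $Q$ is bounded, by (1). By the Cauchy–Schwarz inequality, the square of its conditional mean is at most

$$\int x^{2l}b\,dF\int\frac{(\rho_i1\{\rho_i\le b\}-1)^2}{b}\,dF\le Ck_i.$$

Here we used $(\rho-1)^2\le2b\psi(\rho)$ for $\rho\le b$. Split $y^{(l)}$ into martingale differences and conditional means. Orthogonality for the former and (17) for the latter give

$$E_Q\sum_B\omega_B(\bar y_B^{(l)})^2\le C\sum_B\frac{\omega_B}{|B|}+C\mathcal K\le C(V+\mathcal K). \tag{18}$$

Let $\zeta_i$ indicate that $i$ is exceptional or is frozen at a cut node. Frozen values exceed $A$ in modulus. Thus (15) and the variational formula give $E_Q\sum\zeta_i\le C(V+\mathcal K)$.

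Suppose that $B$ is cut and $|\bar y_B^{(8)}|\le1$. The eighth powers of the ordinary values in $B$ then sum to at most $C|B|$. By (12), so do those of the unfrozen values. These two classes of points differ only where $\zeta_i=1$. By Hölder's inequality, for $l=1,2$ the average of $(X^B)^l$ differs from $\int x^l\,dF+\bar y_B^{(l)}$ by at most $C\bar\zeta_B^{3/4}$. Hence

$$(s_B^2-1)^2\le C\Bigl(\sum_{l=1,2,8}(\bar y_B^{(l)})^2+\bar\zeta_B^{3/2}\Bigr).$$

This also holds when $|\bar y_B^{(8)}|>1$, because $s_B^2\le C$. Only cut nodes contribute to $\Theta$, so (17) and (18) prove (16).

*Conclusion.* Each $s_B$ is known on arrival at $B$. Successive conditioning and Lemma 5 give

$$E\exp\{\lambda U-C\lambda^2(V+\Theta)\}\le1,\qquad|\lambda|\le c.$$

By the Cauchy–Schwarz inequality and (16), $Ee^{\pm cU}\le e^{CV}$ for a smaller $c$. Hölder's inequality now combines the three terms of (14). ∎

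We return to Theorem 1. Apply Lemma 6 to the tree of Lemma 4 and sum over $L\in\mathcal L$. Since $H\ge\log2$, we get $Ee^{c\Delta}\le e^{CH}$. Jensen's inequality gives the stated form, and Markov's inequality gives (8). ∎

PROOF OF THEOREM 2. Both fits are projections onto the same closed convex set, so

$$\|\hat m-\tilde m\|^2\le\sigma\langle X-g,\hat m-\tilde m\rangle.$$

Write $\hat m-\tilde m$ as the integral of $1\{\hat m>s\}-1\{\tilde m>s\}$ over the given interval. All these level sets belong to $\mathcal L$, so the right side is at most $2\sigma R\Delta$. ∎

PROOF OF THE COROLLARY. Here $|\mathcal L|=\binom{2k}k\le4^k$, and the Gaussian maximum has variance at most $k^2$. This gives the first assertion. On any finite collection of upper layers of the unit square, the Gaussian sums divided by $k$ converge to white noise. Dudley [9] proved that white noise is unbounded on these layers. Hence $G_k/k\to\infty$. ∎

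## 4. The lower bound.

In this section constants may depend on $F$. We take $\mu$ to be uniform on $\mathcal L$.

As an example consider the upper layers of $\{1,\dots,k\}^N$, $N\ge2$. Slicing into planes gives $H\le k^{N-1}\log4$. Some level of the coordinate sum is an antichain with at least $k^{N-1}/N$ points, so $H\ge(k^{N-1}/N)\log2$. For fixed $N$, Theorems 1 and 3 show that the optimal error has exact order $k^{N-1}$ for every non-normal $F$ satisfying (1).

**THEOREM 3.** *Suppose that $F$ satisfies (1) and is not normal. There is $c>0$, depending only on $F$, such that*

$$E\Delta\ge c\log|\mathcal L|$$

*for every lattice which separates points and every coupling.*

PROOF. We first prove a converse to Lemma 2.

**LEMMA 7.** *We have $H\le C\bigl(w+\int_0^1N(r)\,dr\bigr)\le C(w+\eta)$.*

PROOF. Let $L$ have law $\mu$, so that its entropy is $H$. We bound the conditional entropy $H_j$ of $L\cap\Gamma_j$, given the intersections with the earlier chains. With extra randomization we may write $L\cap\Gamma_j=\{i\in\Gamma_j:q(i)>\tau\}$, where $\tau$ is uniform on $[0,1]$.

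For $s\in[0,1]$ let $x_j(s)\in\Gamma_j$ minimize $|q(x)-s|$, and call the minimum $\rho=\rho_j(s)$. Let $\delta=\delta_j(s)$ be the $d$-distance from $x_j(s)$ to the earlier chains, with $\delta_1=1$. From those chains we can guess whether $\tau<s$ with error probability at most $\rho+\delta$.

Take further independent uniform variables $u_1,u_2,\dots$, and ask successively whether $\tau<u_k$. Among the intervals into which $u_1,\dots,u_{k-1}$ divide $[0,1]$, consider the one containing $\tau$. Call question $k$ *live* if this interval contains both $u_k$ and a point of $q(\Gamma_j)$. Given the $u$'s, the earlier live answers determine whether a question is live. All live answers together determine $L\cap\Gamma_j$ almost surely.

Given $u_k=s$, let $I$ be the interval containing $s$. Question $k$ can be live only if $|I|\ge\rho$ and $\tau\in I$. Its probability of being live therefore satisfies

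$$P_k\le\min(E|I|,\ E|I|^2/\rho)\le C\min(k^{-1},\ k^{-2}\rho^{-1}).$$

A binary answer that can be guessed with error probability $\epsilon$ has entropy at most $2\sqrt\epsilon$. The chain rule and the Cauchy–Schwarz inequality give

$$H_j\le2\int_0^1\sum_k\sqrt{P_k\min(P_k,\rho+\delta)}\,ds\le C\int_0^1\Bigl(1+\log^+\frac{\delta_j(s)}{\rho_j(s)}\Bigr)ds.$$

For the second inequality, split the sum at $k=1/(\rho+\delta)$ and $k=1/\rho$.

Now cover $\Omega$ by $N(r)$ sets of diameter at most $r$. Suppose $\rho_j(s)\le r<\delta_j(s)$ and $x_j(s)$ lies in the covering set $D$. Then $\Gamma_j$ is the first chain meeting $D$, and $s$ is within $r$ of $q(D)$. Thus

$$\sum_j\operatorname{Leb}\{s:\rho_j(s)\le r<\delta_j(s)\}\le3rN(r).$$

Integration against $dr/r$ gives $\sum_j\int\log^+(\delta_j/\rho_j)\,ds\le3\int_0^1N(r)\,dr$. Sum the bounds for $H_j$ and apply Lemma 2. ∎

On a chain, Bártfai's argument compares large deviations over windows of logarithmic length. The next lemma supplies substitutes for those windows. Call $S$ *convex* if $i\preceq j\preceq k$ and $i,k\in S$ imply $j\in S$. A convex set is the difference of two nested upper sets, so

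$$|X(S)-g(S)|\le2\Delta. \tag{19}$$

**LEMMA 8.** *Suppose that $\mathcal L$ separates points and $0<\epsilon\le1$. There is a random convex set $S$ such that, for an independent copy $S'$,*

$$E|S|\ge\epsilon\eta/3-2w,\qquad E\exp(|S\cap S'|/\epsilon)\le4^{w+1}.$$

PROOF. A *state* is a pair $(Q,J)$ with $Q$ a component of $\Omega_J$. Begin by visiting all components of $\Omega$, each with *credit* zero. At a visited state with credit $b$, choose a child $I$ of $J$ uniformly and independently.

- If $|Q\cap\Omega_I|>\epsilon(b+1)$, visit all components of $Q\cap\Omega_I$. Divide the credit $b+1$ among them in proportion to size.
- Otherwise stop at this state, and output an upper subset of $Q$ with $\lfloor\epsilon b\rfloor$ points.

The output exists because $|Q|>\epsilon b$ throughout and $\preceq$ is a partial order. Every branch stops, since its credit per point increases by at least $1/n$ at each step.

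Let $S$ be the union of the outputs. If neither of two visited states descends from the other, their sets are mutually incomparable. Hence $S$ is convex and there are at most $w$ stopping states.

Let $\nu$ be the number of visited states. The sum of $b+1$ over the stopping states is $\nu$, so $|S|\ge\epsilon\nu-2w$. Without the stopping rule, the expected number of visits would be $\eta$. By Lemma 1, the expected number lost at a stop is

$$\eta(Q\cap\Omega_I,I)\le2|Q\cap\Omega_I|\le2(b+1).$$

Therefore $\eta\le3E\nu$, which proves the first assertion.

Run the procedure twice independently, and let $\nu'$ be the number of states visited in both runs. Such a shared state has the same credit in both. Every point of $S\cap S'$ lies in a shared state where at least one run stops, and that state contains at most $\epsilon b$ points of $S\cap S'$. None of these states descends from another, and their credits come entirely from shared ancestors. Thus $|S\cap S'|\le\epsilon\nu'$.

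Explore the shared states one at a time. At each, the two runs choose different children with probability $7/8$. This can happen at most $w$ times, because the states at which it happens are mutually incomparable. So $\nu'$ is dominated by a sum of $w+1$ independent geometric waiting times, and

$$Ee^{\nu'}\le\Bigl(\frac{7e}{8-e}\Bigr)^{w+1}\le4^{w+1}.\qquad∎$$

We return to Theorem 3. Let $A$ be an antichain of size $w$, and let $L_0$ consist of the points strictly above some point of $A$. Every union of $L_0$ with a subset of $A$ belongs to $\mathcal L$. Thus $2\Delta\ge\sum_{i\in A}|X_i-g_i|$. Since $F$ is not normal,

$$E\Delta\ge cw. \tag{20}$$

By Lemma 7 it remains to prove $\eta\le C(E\Delta+w)$.

The moment generating functions of $X_i$ and $g_i$ differ at some $\lambda$ with $0<|\lambda|<a$. Let $Y$ be whichever of $X$ and $g$ has the larger value, and let $Y'$ be the other. Replace each $Y_i$ by its conditional expectation $\tilde Y_i$ given a fixed finite partition of its range. For a sufficiently fine partition,

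$$\kappa:=\log Ee^{\lambda\tilde Y_i}>\kappa':=\log Ee^{\lambda Y_i'}.$$

Put $\theta=\log Ee^{2\lambda\tilde Y_i}-2\kappa\ge0$, and apply Lemma 8 with $\epsilon=1/(1+\theta)$. If $E|S|<2$, then $\eta\le Cw$ and we are done.

Otherwise, since $E|S|=\sum_{m\ge1}P\{|S|\ge m\}$, some integer $m\ge\lfloor E|S|\rfloor$ has $P\{|S|\ge m\}\ge m^{-2}$. Condition on this event and take an upper subset of $S$ with $m$ points. Let $\pi$ be the law of this convex set, and define

$$\Xi(x)=\log\int e^{\lambda x(S)}\,\pi(dS).$$

This function is convex, with Euclidean Lipschitz constant at most $|\lambda|\sqrt m$. By (19) and Jensen's inequality,

$$2|\lambda|E\Delta\ge E\Xi(Y)-E\Xi(Y')\ge E\Xi(\tilde Y)-m\kappa'. \tag{21}$$

The variable $\exp\{\Xi(\tilde Y)-m\kappa\}$ has mean one. Its second moment is

$$\iint e^{\theta|S\cap S'|}\,\pi(dS)\,\pi(dS')\le m^44^{w+1}.$$

The Paley–Zygmund inequality gives

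$$P\{\Xi(\tilde Y)\ge m\kappa-\log2\}\ge m^{-4}4^{-w-2}.$$

A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ ([5], Theorem 6.10). The $\tilde Y_i$ are bounded, so

$$E\Xi(\tilde Y)\ge m\kappa-C\sqrt{m(w+\log m)}.$$

With (21) this yields $m\le C(E\Delta+w)$. Since $m\ge\epsilon\eta/3-2w-1$, the proof is complete. ∎

## 5. Concluding remarks.

The lattice hypothesis cannot be omitted from Theorem 1. Consider the $2n$ sets on which the rows of an $n\times n$ Hadamard matrix are positive or negative. Orthogonality gives $2\Delta\ge\|X-g\|_2$. For non-normal $F$ every coupling therefore has $E\Delta\ge c\sqrt n$, although the logarithm of the number of sets is only $\log2n$. An exponential moment is needed for a logarithmic error even on chains [2].

Theorem 3 concerns the coupling of the whole process. It does not assert that the maximum alone, or the estimator of Theorem 2, cannot be approximated more closely. It also leaves open the optimal error for lattices which do not separate points.

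Identical distribution enters the upper bound through exchangeability in Lemma 6. For chains, Sakhanenko [18] removed that assumption. It would be interesting to do so for all lattices, since this would extend Theorem 2 to binary responses.
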